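# THE LIMITS OF CLOSED-FORM DECOMPOSITION FOR BANDED COMPLETELY POSITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson and Dür showed that tridiagonal and certain other sparse completely positive matrices can be decomposed exactly using arithmetic operations, comparisons, and square roots. We show that two is the largest bandwidth for which these operations always suffice. For every real number field of degree $m\ge2$ we construct an integer matrix of bandwidth three and order $28m+5$ which can be decomposed over precisely those real fields that contain the given one. Hence no algorithm based on radicals, or on equations of bounded degree, decomposes all completely positive matrices of bandwidth three. In contrast, every completely positive pentadiagonal matrix of order $n$ can be decomposed using square roots nested to depth $O(n)$, and we construct matrices with bounded integer entries which require depth $\Omega(n)$. Our procedure for pentadiagonal matrices is finite, but we do not claim that it runs in polynomial time or that its output is minimal.

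**Key words.** completely positive, band matrix, exact decomposition, solvability by radicals

**AMS subject classifications.** 15A23, 15B48, 12F10, 65F50

## 1. Introduction.

A symmetric matrix $X$ is *completely positive* if $X=\sum_{b\in\mathcal B}bb^{\mathsf T}$ for some finite set $\mathcal B$ of nonnegative vectors, called a *rank-one decomposition set*. It has *bandwidth* at most $k$ if $X_{ij}=0$ whenever $|i-j|>k$. The cases $k=1$ and $k=2$ are the tridiagonal and pentadiagonal matrices.

Dickinson and Dür [7] find a rank-one decomposition set in linear time when each component of the graph of $X$ has at most one cycle. Their output is in closed form. For a tridiagonal matrix, each vector is rational in the entries of $X$, apart from a scalar factor which is a square root. A cycle requires at most one further quadratic equation.

For positive semidefiniteness, the Cholesky factorization gives such formulas at every bandwidth. One might hope for the same here, at least up to bandwidth three. In that range all cliques have at most four vertices, so complete positivity is a semidefinite feasibility problem with small blocks. We determine exactly where closed forms stop.

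(a) At bandwidth three, every real number field is forced by some integer matrix (Theorem 4.1). In particular, there is a completely positive integer matrix of order 145 and bandwidth three for which no rank-one decomposition set can be written in radicals.

(b) At bandwidth two, integer matrices of order $16m+2$ with bounded entries can force numbers of degree $2^m$, and square roots nested to depth $m$ (Theorem 5.2).

(c) At bandwidth two, square roots nested to depth $O(n)$ always suffice, where $n$ is the order (Theorem 6.2).

By (c), the bandwidth in (a) is optimal, and the depth in (b) is optimal up to a constant factor. The lower bounds hold for decompositions with any number of vectors. They concern exact decomposition, and do not restrict detection or numerical approximation.

**Related work.** Barioli [3] characterized complete positivity of pentadiagonal matrices under singularity assumptions. Cao, McLaren, and Plosker [5] gave explicit pentadiagonal decompositions by square roots. These provide sufficient conditions only, and depend on a suitable choice of initial values.

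Berman, Dür, and Shaked-Monderer [4] asked whether rational completely positive matrices have rational decompositions. Dutour Sikirić, Schürmann, and Vallentin [9] proved that those in the interior of the cone do. The matrices in (a) and (b) lie on the boundary and have none. Our subject is how much irrationality a given bandwidth can force. For nonnegative matrix factorization, irrationality and universality are known when the number of terms is prescribed [6, 12]. Without that restriction a nonnegative matrix always factors over the field of its entries.

Three of our tools have clear antecedents. Restricting the vectors of a decomposition by means of a dual certificate is standard; see, for example, [11]. Galois theory was used to rule out exact algorithms in [1, 2]. The proof of Lemma 6.1 was suggested by the reflection principle for shortest paths through a sequence of regions [8].

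**Notation.** We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\mathcal S^n_+$ for the positive semidefinite ones, and $T\preceq Q$ if $Q-T\in\mathcal S^n_+$. A matrix is *doubly nonnegative* if it is positive semidefinite and entrywise nonnegative. Up to order four this is equivalent to complete positivity [10]. The graph $G(X)$ has an edge $ij$ whenever $i\ne j$ and $X_{ij}\neq0$. Except in section 7, all fields are subfields of $\mathbb R$.

## 2. Decompositions over a field.

We say that $X$ is *decomposable over* a field $\mathbb F$ if

$$X=\sum_i\lambda_ib_ib_i^{\mathsf T},\tag{2.1}$$

where the scalars $\lambda_i>0$ and the entries of the vectors $b_i\ge0$ belong to $\mathbb F$. A completely positive matrix is decomposable over the field generated by the entries of any rank-one decomposition set. Conversely, (2.1) gives the rank-one decomposition vectors $\sqrt{\lambda_i}\,b_i$. Since no cancellation can occur, the support of each $b_i$ is a clique of $G(X)$.

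LEMMA 2.1 (see [7, sections 3 and 5]). *Let $Y$ be doubly nonnegative with entries in $\mathbb F$. If $G(Y)$ is acyclic or $Y$ has order at most three, then $Y$ is decomposable over $\mathbb F$.*

Indeed, Algorithms 1 and 2 of [7] return only vectors $\sqrt\lambda\,b$ with $\lambda$ and $b$ over $\mathbb F$.

To measure nesting, let $\mathbb E_0$ be the field generated by the entries of $X$. Let $\mathbb E_{j+1}$ be the field generated by the square roots of all positive elements of $\mathbb E_j$. Thus $\mathbb E_j$ consists of the numbers obtainable from $X$ by arithmetic operations and real square roots nested to depth at most $j$.

## 3. Links and diamonds.

Our examples are sums of small matrices of two kinds. These have irrational diagonal entries, whose irrational parts cancel in the sum. In this section we give a condition under which the irrational numbers can be recovered from every decomposition of the sum.

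A *link* is a singular doubly nonnegative matrix of order two or three with positive off-diagonal entries.

A *diamond* on indices $(p,u,w,q)$, with *parameter* $t\in(-1,1)$, is a matrix

$$\Delta=\begin{pmatrix}\frac1{1+t}&\xi&\eta&0\\ \xi&\xi^2+\eta^2-t&2\xi\eta&\eta\\ \eta&2\xi\eta&\xi^2+\eta^2+t&\xi\\0&\eta&\xi&\frac1{1-t}\end{pmatrix},$$

where $\xi,\eta>0$ and $\eta^2-\xi^2=1$. We call $(\xi,\eta)$ its *shape*. Only the diagonal depends on $t$, and

$$\Delta=\frac{ff^{\mathsf T}}{1+t}+\frac{gg^{\mathsf T}}{1-t},\qquad f=\begin{pmatrix}1\\(1+t)\xi\\(1+t)\eta\\0\end{pmatrix},\quad g=\begin{pmatrix}0\\(1-t)\eta\\(1-t)\xi\\1\end{pmatrix}.\tag{3.1}$$

An *assembly* is a collection of links and diamonds, called *pieces*, placed on subsets which cover $\{1,\dots,n\}$. We require that the graphs of the pieces be edge-disjoint, and that each triangle in their union be a triangle of a single piece.

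An assembly is *balanced* if there is a strictly positive vector $d\in\mathbb R^n$ with the following two properties.

(i) Each link has a kernel vector whose entries have absolute values $d_v$.

(ii) Each diamond satisfies

$$\frac{d_p^2}{(1+t)^2}+d_u^2=\frac{d_q^2}{(1-t)^2}+d_w^2.\tag{3.2}$$

Neither property involves the shapes, so these can be chosen last.

THEOREM 3.1. *In a balanced assembly the diamonds can be given rational shapes such that the sum $X$ of the pieces has the following properties.*

(a) *If $X$ is decomposable over $\mathbb F$, then $\mathbb F$ contains the parameter of every diamond.*

(b) *If $\mathbb F$ contains these parameters and the entries of all links, then $X$ is decomposable over $\mathbb F$.*

*Proof.* Part (b) holds for all rational shapes, by (3.1) and Lemma 2.1.

For (a), consider one diamond and put $e=d_p/(1+t)$. We first find a shape with

$$|\xi d_u-\eta d_w|<e<\xi d_u+\eta d_w.\tag{3.3}$$

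Write $(\xi,\eta)=(\sinh s,\cosh s)$ with $s>0$. There are three cases.

- If $e>d_w$, take $s$ slightly larger than the solution of $\xi d_u+\eta d_w=e$.
- If $e=d_w$, any sufficiently small $s$ works.
- If $e<d_w$, the right inequality always holds. The infimum of the left side over $s>0$ is $\max\{0,d_w^2-d_u^2\}^{1/2}$, which is less than $e$ by (3.2).

Rational points are dense on the hyperbola $\eta^2-\xi^2=1$, so some rational shape satisfies (3.3).

By (3.3) there are linearly independent vectors $y_u,y_w\in\mathbb R^2$, of lengths $d_u,d_w$, with $\|\xi y_u+\eta y_w\|=e$. Put

$$y_p=-(1+t)(\xi y_u+\eta y_w),\qquad y_q=-(1-t)(\eta y_u+\xi y_w).$$

Then $\|y_p\|=d_p$. Since $\|\eta y_u+\xi y_w\|^2=e^2+d_u^2-d_w^2$, equation (3.2) gives $\|y_q\|=d_q$. We assign to the diamond the Gram matrix of $y_p,y_u,y_w,y_q$, which annihilates both $f$ and $g$. To each link we assign $kk^{\mathsf T}$, where $k$ is the kernel vector in (i).

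The assigned matrices agree on common diagonal entries, and the pieces are edge-disjoint. Hence there is $W\in\mathcal S^n$ which agrees with each assigned matrix on the vertices and edges of its piece. Each piece is orthogonal to its assigned matrix, so $\operatorname{trace}(WX)=0$.

The graph $G(X)$ has no clique on four vertices, since the triangles of such a clique would all belong to one piece. Thus each clique is a clique of a single piece, and $W$ is positive semidefinite on it. In any decomposition (2.1), the numbers $\lambda_ib_i^{\mathsf T}Wb_i$ are therefore nonnegative with sum zero, so they all vanish.

As $X_{pu}>0$, some vector $b$ of the decomposition has $b_pb_u>0$. Its support lies in $\{p,u,w\}$. On these indices $W$ has rank two, so $b$ is a multiple of $f$. Therefore $(1+t)\xi=b_u/b_p\in\mathbb F$, and $t\in\mathbb F$. ∎

## 4. Matrices of bandwidth three.

THEOREM 4.1. *Let $\mathbb K\subset\mathbb R$ be a number field of degree $m\geq2$. There is a completely positive integer matrix of bandwidth three and order $28m+5$ which is decomposable over a field $\mathbb F$ if and only if $\mathbb K\subseteq\mathbb F$.*

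The matrix consists of two interleaved chains. A chain of diamonds carries a generator $\alpha$ of $\mathbb K$. A chain of links adds up the partial fractions of a rational function with a double zero at $\alpha$. The vanishing of this function makes the matrix rational, and the vanishing of its derivative makes the assembly balanced.

*Proof.* Put $N=4m$. Choose a generator $\alpha>3N+2$ of $\mathbb K$, with monic minimal polynomial $\varphi$.

*Step 1: The diamonds.* For $k=1,\dots,N$, take a diamond on $(p_k,u_k,w_k,q_k)$ with parameter $t_k=1/(\alpha-3k)$. For $k<N$, join $q_k$ to $p_{k+1}$ by the link

$$\begin{pmatrix}1-\frac1{\alpha-3k-1}&1\\1&1+\frac1{\alpha-3k-2}\end{pmatrix},\quad\text{with kernel vector}\quad\begin{pmatrix}\alpha-3k-1\\-(\alpha-3k-2)\end{pmatrix}.\tag{4.1}$$

The diagonal entries of the sum at $q_k$ and $p_{k+1}$ are then both equal to 2.

We call the remaining indices $p_1,u_1,w_1,\dots,u_N,w_N,q_N$ *taps*. At a tap $v$, the diagonal entry of its diamond is a rational number minus $\varepsilon_v/(\alpha-\pi_v)$, with the following values.

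| $v$ | $p_1$ | $u_k$ | $w_k$ | $q_N$ |
|---|---|---|---|---|
| $\varepsilon_v$ | $1$ | $1$ | $-1$ | $-1$ |
| $\pi_v$ | $2$ | $3k$ | $3k$ | $3N+1$ |

*Step 2: Partial fractions.* Put $y_{2j-1}=12j+1$ and $y_{2j}=12j+2$ for $j=1,\dots,m-1$. Take rationals $y_0$ and $y_{2m-1}$ with $3N+1<y_{2m-1}<\alpha<y_0$, and expand

$$1-\frac{\varphi(x)^2}{\prod_{j=0}^{2m-1}(x-y_j)}=\sum_{j=0}^{2m-1}\frac{c_j}{x-y_j},\qquad c_j=-\frac{\varphi(y_j)^2}{\prod_{i\ne j}(y_j-y_i)}.\tag{4.2}$$

The $c_j$ are rational. They are negative for even $j$ and positive for odd $j$.

Let $e_j=|c_j|/(\alpha-y_j)^2$. As $y_0$ and $y_{2m-1}$ tend to $\alpha$, the numbers $e_1,\dots,e_{2m-2}$ remain bounded. Since $\varphi'(\alpha)\ne0$, both $e_0$ and $e_{2m-1}$ grow like a positive multiple of $1/(y_0-y_{2m-1})$. We may therefore fix these two rationals so that

$$\min\{e_0,e_{2m-1}\}>2(e_1+\dots+e_{2m-2}).\tag{4.3}$$

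We now give each tap a pole $z_v$. Put $z_{p_1}=y_0$, $z_{q_N}=y_{2m-1}$, and

$$z_{u_k}=y_{2j},\quad z_{w_k}=y_{2j+1}\qquad(4j<k\le4j+4,\ \ 0\le j<m).$$

Each of $y_0,y_{2m-1}$ is used by five taps, and every other pole by four.

Every positive rational is a sum of four squares of positive rationals. This follows from Lagrange's theorem and the density of rational points on a rational sphere that has one. Thus we can choose positive rationals $g_v$ with

$$\sum_{v:\,z_v=y_j}g_v^2=|c_j|\ \text{ for all }j,\qquad g_{p_1}^2>\tfrac12|c_0|,\qquad g_{q_N}^2>\tfrac12|c_{2m-1}|.\tag{4.4}$$

The functions $h_v(x)=-\varepsilon_vg_v^2/(x-z_v)$ add up to (4.2). Consequently

$$\sum_vh_v(\alpha)=1,\qquad\sum_vh_v'(\alpha)=0.\tag{4.5}$$

For $k=0,\dots,N$ define

$$\mu_k=h_{p_1}'(\alpha)+\sum_{i=1}^k\big(h_{u_i}'(\alpha)+h_{w_i}'(\alpha)\big).$$

We claim that $\mu_k>0$. Note that $h'_v(\alpha)$ has the sign $\varepsilon_v$. If $k\le N-4$, no term of $\mu_k$ has the pole $y_{2m-1}$. By (4.3) and (4.4), the first term then outweighs all negative terms. If $k>N-4$, then by (4.5) the number $-\mu_k$ is the sum of $h_v'(\alpha)$ over the remaining taps. None of these has the pole $y_0$, and the term of $q_N$ outweighs all positive terms. This proves the claim.

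*Step 3: The second chain.* For each tap put

$$\delta_v=\varepsilon_v\Big(\frac1{\alpha-\pi_v}-\frac1{z_v-\pi_v}\Big),\qquad s_v=\frac{g_v}{|z_v-\pi_v|}\in\mathbb Q.$$

If $\varepsilon_v=1$, then $z_v<\pi_v$ or $z_v>\alpha$. If $\varepsilon_v=-1$, then $\pi_v<z_v<\alpha$. In both cases $\delta_v>0$. Direct calculation gives

$$\frac{s_v^2}{\delta_v}=h_v(\alpha)-\frac{\varepsilon_vg_v^2}{z_v-\pi_v},\qquad\Big(\frac{s_v}{\delta_v}\Big)^2=\varepsilon_v(\alpha-\pi_v)^2h_v'(\alpha).\tag{4.6}$$

Introduce new indices $o_0,\dots,o_{3N+4}$. Attach the taps to consecutive pairs of them as follows:

$$p_1\ \text{to}\ (o_0,o_1),\quad u_k\ \text{to}\ (o_{3k-1},o_{3k}),\quad w_k\ \text{to}\ (o_{3k+1},o_{3k+2}),\quad q_N\ \text{to}\ (o_{3N+3},o_{3N+4}).$$

Put $\rho_0=1$. If a tap $v$ is attached to $(o_i,o_{i+1})$, put $\rho_{i+1}=\rho_i+1+s_v^2/\delta_v$, and place on $(o_i,v,o_{i+1})$ the matrix

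$$\begin{pmatrix}1+1/\rho_i&s_v&1\\s_v&s_v^2+\delta_v&s_v\\1&s_v&1-1/\rho_{i+1}\end{pmatrix}.\tag{4.7}$$

This matrix annihilates $(\rho_i,\ s_v/\delta_v,\ -\rho_{i+1})^{\mathsf T}$, and its leading $2\times2$ block is positive definite. It is therefore a link. If no tap is attached to the pair, put $\rho_{i+1}=\rho_i+1$ and use (4.7) without its middle row and column. This is a link with kernel vector $(\rho_i,-\rho_{i+1})^{\mathsf T}$.

*Step 4: Bandwidth and rationality.* Order the indices by writing first $o_0,o_1$, then

$$o_{3k-1},\ p_k,\ o_{3k},\ u_k,\ w_k,\ o_{3k+1},\ q_k\qquad\text{for }k=1,\dots,N,$$

and finally $o_{3N+2},o_{3N+3},o_{3N+4}$. There are $7N+5=28m+5$ indices, and the ends of every edge are at most three positions apart.

The $o_i$ induce a path, and the other indices induce diamonds joined by bridges. Each tap is adjacent to exactly two of the $o_i$, and no $o_i$ is adjacent to two adjacent taps. So every triangle belongs to one piece, and we have an assembly.

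For rational shapes, all off-diagonal entries of the sum $X$ are rational. At a tap, $\delta_v$ cancels the irrational term contributed by the diamond. At each $o_i$ except the last, the diagonal entry is 2. At the last it is $1-1/\rho_{3N+4}$, where

$$\rho_{3N+4}=3N+5+\sum_vs_v^2/\delta_v.$$

This is rational by (4.5) and (4.6). Thus $X$ is rational.

*Step 5: Balance.* Put $d_{o_i}=\rho_i$, put $d_v=s_v/\delta_v$ at the taps, and for $1\le k<N$ put

$$d_{q_k}=\sqrt{\mu_k}\,(\alpha-3k-1),\qquad d_{p_{k+1}}=\sqrt{\mu_k}\,(\alpha-3k-2).$$

Property (i) follows from the kernel vectors given above. For every $k=1,\dots,N$ we have

$$\frac{t_k^2d_{p_k}^2}{(1+t_k)^2}=\mu_{k-1},\quad t_k^2d_{u_k}^2=h_{u_k}'(\alpha),\quad\frac{t_k^2d_{q_k}^2}{(1-t_k)^2}=\mu_k,\quad t_k^2d_{w_k}^2=-h_{w_k}'(\alpha).$$

At the taps this uses (4.6), and at $q_N$ it also uses $\mu_N=-h_{q_N}'(\alpha)$, which follows from (4.5). So (3.2) is the identity $\mu_k=\mu_{k-1}+h_{u_k}'(\alpha)+h_{w_k}'(\alpha)$, and the assembly is balanced.

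All parameters and link entries lie in $\mathbb K$, and $t_1$ generates $\mathbb K$. Theorem 3.1 now gives a rational matrix with the required property. Multiplying by a common denominator does not affect decomposability. ∎

## 5. Nested square roots at bandwidth two.

At bandwidth two a single chain can still force many quadratic equations in succession. We use the function

$$\psi(x)=\frac{9x^2-1}{9-x^2}=-9+\frac{80}{9-x^2}.$$

It satisfies $\psi(1/x)=1/\psi(x)$, and $\psi'>0$ on $(0,3)$.

For $x\in[\frac23,\frac32]$ we define a *stage* on the indices $1,\dots,9$. It contains a diamond on $(p,u,w,q)=(3,5,4,6)$ with parameter $t=(x-1)/(5-x)$, and the following five links of order two.

| Indices $i,j$ | Entry $ii$ | Entry $ij$ | Entry $jj$ |
|---|---|---|---|
| $1,2$ | $\frac{4-x}{3-x}$ | $1$ | $\frac{3-x}{4-x}$ |
| $1,3$ | $\frac1{3+x}$ | $\frac12$ | $\frac{3+x}4$ |
| $2,4$ | $\frac{5-x}{4-x}$ | $2$ | $\frac{4(4-x)}{5-x}$ |
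| $5,7$ | $\frac{13-x}{2(5-x)}$ | $\frac34$ | $\frac{9(5-x)}{8(13-x)}$ |
| $6,8$ | $\frac{5-2x}{3-x}$ | $3$ | $\frac{9(3-x)}{5-2x}$ |

Its last piece, on $(7,8,9)$, is the all-ones matrix plus $\operatorname{diag}(\delta_7,\delta_8,\delta_9)$, where

$$\delta_7=-\frac{9(2-x)}{11(13-x)},\qquad\delta_8=\frac{9(2-x)}{5-2x},\qquad\delta_9=\frac{3(2-x)}{40}.$$

We have $1+1/\delta_7+1/\delta_8+1/\delta_9=0$, so this matrix annihilates $(1/\delta_7,1/\delta_8,1/\delta_9)^{\mathsf T}$. Since $\delta_8,\delta_9>0$, it is a link.

The sum $H(x)$ of the seven pieces is pentadiagonal. The only triangles of its graph are $345$, $456$, and $789$.

LEMMA 5.1. *For a fixed rational shape, all entries of $H(x)$ are rational constants except*

$$H_{11}=1+\tfrac3{40}\big(\psi(x)+9\big),\qquad H_{99}=1+\tfrac3{40}(2-x).$$

*For any prescribed $d_9>0$, the stage is balanced by a vector $d$ for which $d/d_9$ depends continuously on $x$.*

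*Proof.* Adding the pieces gives the two displayed entries. At the indices $2,\dots,8$ it gives the diagonal entries

$$2,\quad2,\quad\xi^2+\eta^2+3,\quad\xi^2+\eta^2+\tfrac32,\quad\tfrac52,\quad\tfrac{115}{88},\quad10.$$

Property (i) determines $d_2,d_3,d_4$ from $d_1$, and $d_5,\dots,d_8$ from $d_9$.

Each link $Y(x)$ has constant off-diagonal entries and a differentiable kernel vector $k(x)$. Differentiating $Yk=0$ gives $k^{\mathsf T}Y'k=0$, that is, $\sum_vd_v^2Y_{vv}'=0$. So only the diamond contributes to $\sum_vd_v^2H_{vv}'$, and

$$\tfrac3{40}\big(\psi'(x)d_1^2-d_9^2\big)=t'(x)\Big(\frac{d_q^2}{(1-t)^2}+d_w^2-\frac{d_p^2}{(1+t)^2}-d_u^2\Big).$$

As $t'(x)>0$, equation (3.2) holds when $d_1=d_9/\sqrt{\psi'(x)}$. ∎

THEOREM 5.2. *Define $x_0=\frac32$ and*

$$x_i=\sqrt{\frac{9x_{i-1}+1}{x_{i-1}+9}}\qquad(i\ge1).$$

*For each $m\ge1$ there is a completely positive pentadiagonal matrix of order $16m+2$, with integer entries bounded independently of $m$, which is decomposable over $\mathbb F$ if and only if $x_m\in\mathbb F$. The number $x_m$ has degree $2^m$ over $\mathbb Q$ and does not belong to $\mathbb E_{m-1}$.*

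*Proof.* We have $\psi(x_i)=x_{i-1}$ and $1<x_i\le\frac32$. Take stages with the values $x_1,\dots,x_m$, and identify index 9 of each with index 1 of the next. By Lemma 5.1, the diagonal entry at each shared index is $113/40$. The first diagonal entry is rational because $x_0$ is.

Build a second chain in the same way from $1/x_1,\dots,1/x_m$, and place it after the first in reverse order. Join the two neighboring end indices by the link

$$\frac3{40}\begin{pmatrix}x_m&1\\1&1/x_m\end{pmatrix}.$$

Their diagonal entries both become $23/20$. We obtain an assembly on $2(8m+1)$ indices whose sum is pentadiagonal, and rational for rational shapes. It is balanced: start from a kernel vector of the middle link and apply Lemma 5.1 outward along each chain.

All parameters and link entries lie in $\mathbb Q(x_m)$, and the parameter $(x_m-1)/(5-x_m)$ generates this field. Theorem 3.1 gives the stated equivalence.

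The inequalities (3.3) are strict and homogeneous in $d$. By Lemma 5.1 and compactness of $[\frac23,\frac32]$, a fixed finite set of rational shapes serves all stages. The matrix entries then belong to a fixed finite set of rationals, and we clear denominators.

It remains to study $x_m$. Extend the 3-adic valuation $\nu$, with $\nu(3)=1$, to the algebraic numbers. From the formula for $\psi$,

$$|\nu(x)|\ge1\ \Rightarrow\ |\nu(\psi(x))|\ge2,\qquad|\nu(x)|<1\ \Rightarrow\ \nu(\psi(x))=-2\nu(x).$$

Since $\nu(x_0)=1$, induction gives $\nu(x_m)=(-\frac12)^m$. So the degree of $x_m$ is at least $2^m$, and by construction it is at most $2^m$.

Any element of $\mathbb E_j$ lies in a tower of $j$ extensions of $\mathbb Q$, each generated by finitely many square roots. Ramification above 3 is tame in each step. The inertia group of a step is therefore cyclic of exponent at most two, so its ramification index is at most two. Hence nonzero elements of $\mathbb E_j$ have valuations in $2^{-j}\mathbb Z$, and $x_m\notin\mathbb E_{m-1}$. ∎

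## 6. Decomposing pentadiagonal matrices.

We now show that nothing beyond square roots is needed at bandwidth two. We pass along the matrix and record the set of admissible values of the last $2\times2$ block.

A *basic function* over a field $\mathbb E$ is a function on $\mathcal S^2$ of the form

$$S\mapsto c_0+c_1S_{11}+c_2S_{12}+c_3S_{22}+c_4\det S,\qquad c_0,\dots,c_4\in\mathbb E.$$

A subset of $\mathcal S^2$ is *$\mathbb E$-simple* if it is a finite Boolean combination of sign conditions on such functions. Translation by a matrix over $\mathbb E$ preserves this property.

LEMMA 6.1. *Let $\gamma\in\mathbb E_j$, and let $\mathcal D\subseteq\{T\in\mathcal S^2_+\mid T_{12}=\gamma\}$ be closed, convex, and $\mathbb E_j$-simple. Suppose that $\mathcal D$ is closed under addition of nonnegative diagonal matrices. Then the following hold.*

(a) *The set $\mathcal D+\mathcal S^2_+$ is $\mathbb E_{j+1}$-simple.*

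(b) *If $Q\in\mathcal D+\mathcal S^2_+$ has entries in $\mathbb E_i$, where $i\ge j+1$, then some $T\in\mathcal D$ with $T\preceq Q$ has entries in $\mathbb E_{i+1}$.*

*Proof.* Assume that $\mathcal D\neq\emptyset$. After subtracting $\gamma$ from the off-diagonal entries, we regard $\mathcal D$ as a set of points $(x,y)=(T_{11},T_{22})$ in the nonnegative quadrant.

On this plane the functions defining $\mathcal D$ have the form $c_0+c_1x+c_3y+c_4xy$. The zero sets of the nonconstant ones consist of finitely many lines and hyperbolas $(x-a)(y-b)=h\neq0$, all defined over $\mathbb E_j$. Call a point lying on two distinct curves a *cut point*. Eliminating $xy$ shows that there are finitely many cut points, with coordinates in $\mathbb E_{j+1}$. Removing them divides the curves into finitely many open arcs. All signs are constant on an arc, so each arc is contained in $\mathcal D$ or disjoint from it.

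Call an arc *useful* if it is contained in $\mathcal D$ and lies on a curve $\Gamma$ of one of the forms

$$\{(a+\beta s,\ b+\beta/s)\mid s>0\}\qquad\text{or}\qquad\{(x,y)\mid x/\sigma+\sigma y=e\},$$

with $\beta,\sigma>0$. These constants lie in $\mathbb E_{j+1}$.

Every point of $\mathcal D$ dominates, coordinatewise, a boundary point $z$ of $\mathcal D$, and $z$ lies on one of the curves. If $z$ is not a cut point, the boundary coincides with an arc near $z$. Since $\mathcal D$ is convex and closed upward, that arc is useful or parallel to an axis. In the latter case its lower end is a cut point in $\mathcal D$ dominated by $z$. Thus $Q\in\mathcal D+\mathcal S^2_+$ if and only if $T\preceq Q$ for some $T$ which is a cut point in $\mathcal D$ or lies on a useful arc.

For a cut point $T$, the condition $T\preceq Q$ is $\mathbb E_{j+1}$-simple.

Now let $A\subseteq\Gamma$ be a useful arc, and put $I(Q)=\{T\in\Gamma\mid T\preceq Q\}$. The diagonal matrices $T\preceq Q$ form a convex set which is closed downward, and $\Gamma$ lies on or below its chords. So $I(Q)$ is connected. Below we specify a point $T(Q)\in I(Q)$ whenever $I(Q)\ne\emptyset$. If $I(Q)$ meets $A$, then it either contains an end of $A$, which is a cut point in $\mathcal D$, or is contained in $A$. It therefore remains to handle the condition

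$$I(Q)\ne\emptyset\quad\text{and}\quad T(Q)\in A.\tag{6.1}$$

*The hyperbola.* Put $P=Q_{11}-a$ and $R=Q_{22}-b$. If the point with parameter $s$ belongs to $I(Q)$, then $P,R>0$, and the Cauchy–Schwarz inequality gives

$$\sqrt{PR}\ \ge\ \beta+\sqrt{(P-\beta s)(R-\beta/s)}\ \ge\ \beta+|Q_{12}|.$$

Conversely, if $P,R>0$ and $\sqrt{PR}\ge\beta+|Q_{12}|$, then $s=\sqrt{P/R}$ gives a point of $I(Q)$. We take this point as $T(Q)$. If $A$ corresponds to $s_0<s<s_1$, then (6.1) reads

$$P,R>0,\qquad PR\ge(\beta+Q_{12})^2,\qquad PR\ge(\beta-Q_{12})^2,\qquad s_0^2R<P<s_1^2R,$$

where the last inequality is omitted if $s_1=\infty$. In the two quadratic conditions the quadratic terms combine to $\det Q$. So these are all sign conditions on basic functions over $\mathbb E_{j+1}$.

*The line.* Put $\lambda=\frac12(Q_{11}/\sigma+\sigma Q_{22}-e)$. If $I(Q)\neq\emptyset$, the inequality between the arithmetic and geometric means gives $\lambda\ge|Q_{12}|$. Conversely, if $\lambda\ge|Q_{12}|$, then

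$$T(Q)=(Q_{11}-\lambda\sigma,\ Q_{22}-\lambda/\sigma)$$

belongs to $I(Q)$. Here (6.1) is a system of linear inequalities over $\mathbb E_{j+1}$.

This proves (a). In each case the matrix $T$ is obtained from $Q$ and constants in $\mathbb E_{j+1}$ using at most one square root, which proves (b). ∎

THEOREM 6.2. *Every real completely positive pentadiagonal matrix $X$ of order $n$ is decomposable over $\mathbb E_{2n}$. There is an algorithm, using only arithmetic operations, comparisons, and square roots, which tests a real symmetric pentadiagonal matrix for complete positivity and, if the test succeeds, returns a rank-one decomposition set. Its number of steps is bounded in terms of $n$ alone.*

*Proof.* We may assume that $X$ is nonnegative and $n\ge3$. For $2\le k\le n$, let $X_k(S)$ be the leading $k\times k$ submatrix of $X$ with its trailing $2\times2$ block replaced by $S$. Put

$$\mathcal K_k=\{S\in\mathcal S^2\mid X_k(S)\text{ is completely positive}\}.$$

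These sets are closed and convex. The set $\mathcal K_2$ consists of the doubly nonnegative matrices, so it is $\mathbb E_0$-simple.

*The recursion.* Write the trailing $3\times3$ block of $X_{k+1}(S)$ as

$$M(S)=\begin{pmatrix}a&c&e\\c&S_{11}&S_{12}\\e&S_{12}&S_{22}\end{pmatrix}.$$

In a decomposition of $X_{k+1}(S)$, a vector with nonzero last entry is supported on the last three indices. Separating these vectors from the others gives

$$S\in\mathcal K_{k+1}\iff M(S)-(T\oplus0)\text{ is doubly nonnegative for some }T\in\mathcal K_k.\tag{6.2}$$

From (6.2) and the description of $\mathcal K_2$ we get, for every $k$,

$$T\in\mathcal K_k,\quad T\preceq T',\quad T'_{12}\ge0\qquad\Rightarrow\qquad T'\in\mathcal K_k.\tag{6.3}$$

If $S_{22}>0$, let $\Phi(S)$ be the Schur complement of $S_{22}$ in $M(S)$. If the last row of $M(S)$ is zero, let $\Phi(S)$ be its leading $2\times2$ block. In all other cases $S\notin\mathcal K_{k+1}$. Put $\mathcal L=\{T\in\mathcal K_k\mid T_{12}\le c\}$. Wherever $\Phi$ is defined, (6.2) becomes

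$$S\in\mathcal K_{k+1}\iff S_{12}\ge0\ \text{ and }\ \Phi(S)\in\mathcal L+\mathcal S^2_+.\tag{6.4}$$

*The forward pass.* We show by induction that $\mathcal K_k$ is $\mathbb E_{k-2}$-simple. Let $\mathcal D_\gamma=\{T\in\mathcal K_k\mid T_{12}=\gamma\}$. We claim that

$$\mathcal L+\mathcal S^2_+=\mathcal L\ \cup\ (\mathcal D_0+\mathcal S^2_+)\ \cup\ (\mathcal D_c+\mathcal S^2_+).\tag{6.5}$$

The right side is contained in the left, as $\mathcal D_0,\mathcal D_c\subseteq\mathcal L$. For the converse, let $T\in\mathcal L$ and $T\preceq Q$. If $0\le Q_{12}\le c$, then $Q\in\mathcal L$ by (6.3). Otherwise the segment from $T$ to $Q$ contains a matrix $T'$ with $T'_{12}\in\{0,c\}$. Since $T\preceq T'\preceq Q$, the claim again follows from (6.3).

By Lemma 6.1(a), the set (6.5) is $\mathbb E_{k-1}$-simple. For $S_{22}>0$, the functions $S_{22}$, $S_{22}\Phi(S)_{ij}$, and $S_{22}\det\Phi(S)$ are

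$$S_{22},\qquad aS_{22}-e^2,\qquad cS_{22}-eS_{12},\qquad\det S,\qquad\det M(S).$$

Each of them is basic over $\mathbb E_0$. So multiplying a basic function of $\Phi(S)$ by $S_{22}$ gives a basic function of $S$. When the last row of $M(S)$ is zero, a basic function of $\Phi(S)$ is affine in $S_{11}$. By (6.4), the set $\mathcal K_{k+1}$ is $\mathbb E_{k-1}$-simple.

*The backward pass.* The matrix $X$ is completely positive if and only if its trailing $2\times2$ block belongs to $\mathcal K_n$. Suppose that it does, and start from that block.

Given $S\in\mathcal K_{k+1}$ with entries in $\mathbb E_i$, where $i\ge n-2$, we use (6.4), (6.5), and Lemma 6.1(b) to find $T\in\mathcal L$ with $T\preceq\Phi(S)$ and entries in $\mathbb E_{i+1}$. We split off the doubly nonnegative block in (6.2) and continue with $T$.

After $n-2$ steps, $X$ is written as a sum of doubly nonnegative blocks of order at most three, with entries in $\mathbb E_{2n}$. Lemma 2.1 completes the decomposition.

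All the constructions above are explicit. In Lemma 6.1, whether an arc lies in $\mathcal D$ is decided by testing one of its points. The number of functions produced at each step is bounded in terms of the number present before it. This proves the statement about the algorithm. ∎

## 7. Consequences for exact algorithms.

Consider algorithms which start from the entries of $X$ and rational constants. They may perform arithmetic operations and comparisons, and may take a real or complex root of a nonzero polynomial whose coefficients have already been computed. We place no bound on the running time or on the number of vectors returned.

COROLLARY 7.1. *Suppose that such an algorithm returns a rank-one decomposition set for every completely positive integer matrix of bandwidth three.*

(a) *It cannot use only roots of polynomials of the form $z^k-a$, even on inputs of order 145.*

(b) *For each prime $m$, there is an input of order $28m+5$ on which it takes a root of a polynomial of degree at least $m$.*

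*Proof.* For a matrix from Theorem 4.1, the field generated by the output contains $\mathbb K$.

For (a), let $\mathbb K$ be generated by the real root of $z^5-z-1$. This polynomial has Galois group $S_5$, so $\mathbb K$ is not contained in a radical extension of $\mathbb Q$.

For (b), let $\mathbb K=\mathbb Q(2^{1/m})$. A tower of extensions whose degrees are all less than $m$ has total degree prime to $m$, so it cannot contain $\mathbb K$. ∎

Table 7.1 collects the results.

TABLE 7.1. *Fields needed to decompose rational completely positive matrices of order $n$ in the form* (2.1).

| Bandwidth | What always suffices | What can be forced | Source |
|---|---|---|---|
| 1 | The rationals | No extension | [7] |
| 2 | Square roots nested to depth $2n$ | Depth $m$ and degree $2^m$, at $n=16m+2$ | Theorems 5.2 and 6.2 |
| 3 | Real algebraic numbers | Any real number field of degree $m\ge2$, at $n=28m+5$ | Theorem 4.1; sufficiency by the Tarski–Seidenberg theorem |

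The descriptions of the sets $\mathcal K_k$ may grow quickly, so Theorem 6.2 does not give a polynomial bound on the number of operations. Whether such a bound can be achieved, and whether a *minimal* decomposition of a pentadiagonal matrix can always be obtained by square roots, are questions that we leave open.

## REFERENCES

[1] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[2] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, J. Graph Algorithms Appl., 19 (2015), pp. 619–656.

[3] F. Barioli, *Chains of dog-ears for completely positive matrices*, Linear Algebra Appl., 330 (2001), pp. 49–66.

[4] A. Berman, M. Dür, and N. Shaked-Monderer, *Open problems in the theory of completely positive and copositive matrices*, Electron. J. Linear Algebra, 29 (2015), pp. 46–58.

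[5] L. Cao, D. McLaren, and S. Plosker, *The complete positivity of symmetric tridiagonal and pentadiagonal matrices*, Spec. Matrices, DOI 10.1515/spma-2022-0173; arXiv:2009.05100.

[6] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, and J. Worrell, *Nonnegative matrix factorization requires irrationality*, SIAM J. Appl. Algebra Geom., 1 (2017), pp. 285–307.

[7] P. J. C. Dickinson and M. Dür, *Linear-time complete positivity detection and decomposition of sparse matrices*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 701–720.

[8] M. Dror, A. Efrat, A. Lubiw, and J. S. B. Mitchell, *Touring a sequence of polygons*, in Proceedings of the 35th ACM Symposium on Theory of Computing, 2003, pp. 473–482.

[9] M. Dutour Sikirić, A. Schürmann, and F. Vallentin, *Rational factorizations of completely positive matrices*, Linear Algebra Appl., 523 (2017), pp. 46–51.

[10] J. E. Maxfield and H. Minc, *On the matrix equation $X'X=A$*, Proc. Edinb. Math. Soc. (2), 13 (1962), pp. 125–129.

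[11] N. Shaked-Monderer, *On the number of CP factorizations of a completely positive matrix*, preprint, arXiv:2009.12290, 2020.

[12] Y. Shitov, *A universality theorem for nonnegative matrix factorizations*, preprint, arXiv:1606.09068, 2016.
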